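\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\w}{\bs{\omega}}
\newcommand{\z}{\bs{\zeta}}
\newcommand{\f}{\bs{f}}
\newcommand{\bxi}{\bs{\xi}}
\newcommand{\bet}{\bs{\eta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\lopt}{\ell_{\mathrm{opt}}}
\newcommand{\lrec}{\ell_{\mathrm{rec}}}
\newcommand{\Lopt}{L_{\mathrm{opt}}}
\newcommand{\gap}{\operatorname{gap}}
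\newcommand{\Lip}{\operatorname{Lip}}

\title{Sharp Decision Guarantees for Contextual Scenario Generation\\ in Two-Stage Stochastic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contextual scenario generation learns a map from side information to $K$ scenarios in $\R^p$ and solves a two-stage stochastic program on those scenarios. The finite-sample guarantee of Islip, Kwon, Bae and Kim covers linear programs, controls an optimistic proxy for the cost, and needs an independent sample that the training algorithms do not have. They ask for a guarantee that accounts for the reuse of data. We give one. It controls the cost of the implemented decision, allows integer variables, and has an explicit complexity term of optimal order. We then bound the excess cost over the best policy, with no distribution-shift term. If $\Delta$ is the learning error of the regularizer, the excess cost is of order $\Delta^{1/p}$ for the energy kernel currently in use ($p\ge3$), $\Delta^{1/2}$ for a kernel built from the recourse function, and $\Delta$ for a loss based on subadditivity. All three exponents are sharp. Even the exact minimizer of the energy objective can have excess cost of order $K^{-1/(p-1)}$.
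\end{abstract}

\section{Introduction}\label{sec:intro}

In a two-stage stochastic program (2SP), a decision $\y\in\Y\subset\R^{s_1}$ is fixed before an outcome $\w\in\Omega\subset\R^p$ is known. Its total cost is
\[
c(\y,\w)=h(\y)+Q(\y,\w),
\]
where $h$ is the first-stage cost and $Q$ is the optimal recourse cost. In the contextual setting, a feature vector $\x$ is seen before $\y$ is chosen. The least expected cost of any policy is then
\[
\Cost^*=\E_{\x}\Big[\min_{\y\in\Y}\E[c(\y,\w)\mid\x]\Big].
\]
We work under the following assumptions. Unmarked norms are Euclidean.

\begin{assumption}\label{a:cost}
The set $\Y$ is nonempty and compact, and may include integrality constraints. The cost $c$ is continuous on $\Y\times\R^p$ and $L$-Lipschitz in $\w$, with $L>0$. The compact set $\Omega$ lies in the ball of radius $r$ about the origin and contains all outcomes and all generated scenarios. We write $U=\max_{\Y\times\Omega}c-\min_{\Y\times\Omega}c$.
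\end{assumption}

\begin{assumption}\label{a:data}
The only data are $n$ independent draws $S=\{(\x^{(i)},\w^{(i)})\}_{i=1}^n$ from $\PP_{\x,\w}$.
\end{assumption}

Islip, Kwon, Bae and Kim \cite{islip} introduced \emph{contextual scenario generation} (CSG). It selects a map $\f:\mathcal X\to\Omega^K$ from a class $\F$. For $\z=(\z_1,\dots,\z_K)=\f(\x)$ it then solves
\begin{equation}\label{eq:saa}
v^*(\z)=\min_{\y\in\Y}\bar c_{\z}(\y),\qquad \bar c_{\z}(\y)=\frac1K\sum_{j=1}^Kc(\y,\z_j).\tag{$\z$-SAA}
\end{equation}
Put $\gap_{\z}(\y)=\bar c_{\z}(\y)-v^*(\z)$. A \emph{solver} with tolerance $\varepsilon\ge0$ is any measurable map $\hat\y:\Omega^K\to\Y$ with $\gap_{\z}(\hat\y(\z))\le\varepsilon$. The expected cost incurred by using $\f$ is
\[
\Cost(\f)=\E\big[c\big(\hat\y(\f(\x)),\w\big)\big].
\]

The distributional method of \cite{islip} (DCSG) minimizes a maximum mean discrepancy (MMD) loss with the energy kernel. Their problem-driven method (PCSG) first fits a network $\hat E$, the Loss-Net, to the optimistic loss
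\[
\lopt(\z,\w)=\min\{c(\y,\w):\y\in\Y,\ \gap_{\z}(\y)=0\}.
\]
It then solves the following problem, with the MMD loss as the regularizer $\rho$:
\begin{equation}\label{eq:pcsg}
\min_{\f\in\F}\ \frac1n\sum_{i=1}^n\Big[\hat E(\f(\x^{(i)}),\w^{(i)})+\lambda\,\rho(\f(\x^{(i)}),\w^{(i)})\Big].\tag{PCSG}
\end{equation}
The static algorithm performs these two steps once, and the dynamic algorithm alternates them.

The main guarantee \cite[Theorem 4]{islip} concerns linear 2SPs with right-hand-side uncertainty. It supposes that $\hat E\in\mathcal G_\Psi$ is fitted on $m$ draws from a reference law $\PP_{\rm ref}$, independent of $S$. It states that, with high probability and for all $\f\in\F$,
\begin{align}
\E[\lopt(\f(\x),\w)]\le{}&\frac1n\sum_{i=1}^n\hat E(\f(\x^{(i)}),\w^{(i)})+\text{(training error of $\hat E$)}\notag\\
&+(\Lopt+L_\Psi)\,W_1(\PP_{\rm ref},\PP_{\f(\x),\w})+2\sqrt2\,\Lopt R_n(\F)\notag\\
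&+2R_m(\mathcal G_\Psi)+2R_n(\mathcal G_\Psi)+O\big(\min\{m,n\}^{-1/2}\big).\label{eq:old}
\end{align}
Here $R_n$ is Rademacher complexity, $W_1$ is the 1-Wasserstein distance, and $\Lopt$ and $L_\Psi$ are Lipschitz constants of $\lopt$ and $\hat E$. As the authors point out, neither algorithm satisfies the independence hypothesis, and they leave the dependent case open. They also treat the MMD regularizer only as a heuristic for the Wasserstein term. In addition, a small optimistic loss need not mean a good decision.

\medskip
\noindent\textbf{A Motivating Example:} Let $\Y=\Omega=[0,1]$ and $c(y,\omega)=|\omega-y|$, and let $x=\omega$ be uniform on $\{0,1\}$. Then $\Cost^*=0$. For the constant map $\f\equiv(0,1)$, every $y$ solves \eqref{eq:saa}, so $\lopt(\f(x),\omega)=0$ always. Yet $\Cost(\f)=1/2$ for every solver.

\subsection*{Contributions}
\begin{itemize}
\item We answer the question left open in \cite{islip}. Theorem~\ref{thm:main} allows the Loss-Net and its training data to depend on $S$ in any way, and has no term for the complexity of the Loss-Net class. It bounds $\Cost(\f)$ for every 2SP satisfying Assumption~\ref{a:cost}, with explicit constants.
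\item We bound $\Cost(\hat\f)-\Cost^*$ for the output of \eqref{eq:pcsg}, with no Wasserstein term (Theorem~\ref{thm:excess}). This covers DCSG and both PCSG algorithms as published. We also give two regularizers for which the exponent does not depend on $p$. One of them allows integer variables in both stages.
\item We prove matching lower bounds for the exponents and the complexity terms (Theorem~\ref{thm:lower} and Proposition~\ref{prop:minimax}). The energy objective suffers a curse of dimensionality even with infinite data and an unrestricted class $\F$.
\end{itemize}

\subsection*{Structure of the paper}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:method} defines the losses. Section~\ref{sec:guarantees} states the guarantees and lower bounds, and Section~\ref{sec:conclusion} concludes. Proofs are in the Supplement that follows the references.

\section{Related Works}\label{sec:related}

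\subsection{Scenario Generation with Kernel Distances}
Point sets that minimize the energy distance are the support points of Mak and Joseph \cite{mak}, and Ziel \cite{ziel} uses this distance for scenario reduction. H\"older comparisons between MMD and Wasserstein distances are known \cite{modeste,vayer}. Our upper bound for the energy kernel follows their smoothing strategy and uses convexity of the cost to reach the sharp exponent. Our adapted kernel draws on two classical ideas. Integrable Fourier transforms give dimension-free rates \cite{barron}, and Fourier transforms of polytopes decay quickly on average \cite{bct}.

\subsection{Surrogate Losses for Decisions}
The margin loss of Section~\ref{sec:margin} is the structured ramp loss \cite{mcallester} applied to \eqref{eq:saa}. For linear objectives it appears in the derivation of SPO+ \cite{elmachtoub} and as a perturbation-gradient loss of Huang and Gupta \cite{huang}.

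For linear 2SPs with right-hand-side uncertainty, Estes and Richard \cite{estes} train a linear point predictor through a tractable approximation of the decision cost. This is the closest precursor of the recourse loss in Section~\ref{sec:rec}, and we claim no novelty for the form of that loss in the continuous one-scenario case. Homem-de-Mello et al.\ \cite{homem} show that one scenario, possibly outside the support, suffices for linear 2SPs with fixed recourse and costs, and they prove asymptotic optimality. For right-hand-side uncertainty, Theorem~\ref{thm:excess}(c) is a finite-sample, mixed-integer counterpart. It rests on the classical subadditivity of value functions \cite{blair}. Schutte et al.\ \cite{schutte} study when one scenario is not enough.

\subsection{Guarantees for Contextual Stochastic Programming}
Qi, Grigas and Shen \cite{qi} prove generalization bounds for regularized convex programs on a fixed scenario support. You et al.\ \cite{you} obtain excess-risk bounds for small learned scenario sets, assuming differentiable costs and local strong convexity. Xie et al.\ \cite{xie} bound the regret of a flow-matching generator under regularity and coverage conditions. Table~\ref{tab:compare} compares the closest results.

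\begin{table}[ht]
\centering\small
\caption{Guarantees for learned scenario maps.}\label{tab:compare}
\begin{tabularx}{\textwidth}{l*{3}{>{\raggedright\arraybackslash}X}}
\toprule
&Problem class&Quantity controlled&Type of guarantee\\
\midrule
\cite{islip}&Linear, random right-hand side&Optimistic loss&Finite-sample; two independent samples\\
\cite{homem}&Linear, fixed recourse and costs&Decision cost, $K=1$&Asymptotic\\
\cite{you}&Differentiable, locally strongly convex&Excess decision cost&Finite-sample; parametric model\\
This paper&Lipschitz in $\w$; integers allowed&Decision cost; excess cost under recourse structure&Finite-sample; one sample; lower bounds\\
\bottomrule
\end{tabularx}
\end{table}

\section{Proposed Methodology}\label{sec:method}

We keep the training scheme \eqref{eq:pcsg}. Section~\ref{sec:margin} introduces a loss that certifies its output, and Sections~\ref{sec:rec} and~\ref{sec:kernels} describe three regularizers.

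\subsection{A Margin Loss}\label{sec:margin}
For $\gamma\ge1$, let
\[
\ell_\gamma(\z,\w)=\max_{\y\in\Y}\big\{c(\y,\w)-\gamma\gap_{\z}(\y)\big\}.
\]
Every maximizer has gap at most $U/\gamma$. By compactness, $\ell_\gamma$ therefore decreases, as $\gamma\to\infty$, to the largest cost of an optimal solution of \eqref{eq:saa}.

\begin{lemma}\label{lem:margin}
Under Assumption~\ref{a:cost}, the following hold.
\begin{enumerate}
\item[(i)] $c(\hat\y(\z),\w)\le\ell_\gamma(\z,\w)+\gamma\varepsilon$ and $\lopt(\z,\w)\le\ell_\gamma(\z,\w)\le\max_{\y}c(\y,\w)$.
\item[(ii)] $|\ell_\gamma(\z,\w)-\ell_\gamma(\z',\w')|\le\frac{2\gamma L}{\sqrt K}\|\z-\z'\|+L\|\w-\w'\|$.
\item[(iii)] If $c(\cdot,\w)$ is $L'$-Lipschitz for the maximum norm, then
\[
\ell_\gamma(\z,\w)\le\lopt(\z,\w)+\max_{1\le l\le s_1}\ \sum_{\sigma=\pm1}\max_{\y\in\Y}\big\{\sigma L'y_l-\gamma\gap_{\z}(\y)\big\}.
\]
\end{enumerate}
\end{lemma}

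Computing $\ell_\gamma$ exactly can be hard. Part (iii) bounds it by the label $\lopt$ used in \cite{islip} plus a correction. The correction takes $2s_1$ further solves of \eqref{eq:saa} with a linear term added to $h$. When the solution of \eqref{eq:saa} is unique, it tends to zero as $\gamma\to\infty$.

\subsection{A Recourse Regularizer}\label{sec:rec}
Some of our results use more structure.

\begin{assumption}\label{a:rhs}
$Q(\y,\w)=\tilde Q(\w-\bs C\y)$, where
\[
\tilde Q(\bet)=\inf\{\bs q^\top\bs z:\ \bs D\bs z=\bet,\ \bs z\ge\bs0,\ z_l\in\mathbb Z\text{ for }l\in\mathcal I\}.
\]
The columns $\bs D_l$ with $l\notin\mathcal I$ positively span $\R^p$, and $\bs D^\top\bar{\bs\pi}\le\bs q$ for some $\bar{\bs\pi}$. We take $L=\max_{\bs\pi\in\Pi}\|\bs\pi\|$, where $\Pi=\{\bs\pi:\bs D_l^\top\bs\pi\le q_l\text{ for }l\notin\mathcal I\}$.
\end{assumption}

The setting of \eqref{eq:old} is the case in which $\mathcal I=\emptyset$, $h$ is linear and $\Y$ is a polytope. Define
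\[
\lrec(\z,\w)=v^*(\z)+\frac1K\sum_{j=1}^K\tilde Q(\w-\z_j).
\]
This is the planned cost plus the recourse cost of the prediction error.

\begin{lemma}\label{lem:rec}
Under Assumptions~\ref{a:cost} and~\ref{a:rhs}, $\tilde Q$ is finite, subadditive and $L$-Lipschitz, and $\tilde Q(\bs0)=0$. For all $\y\in\Y$, $\z$ and $\w$,
\begin{equation}\label{eq:sandwich}
\ell_1(\z,\w)\le\lrec(\z,\w)\le c(\y,\w)+\frac{2L}{K}\sum_{j=1}^K\|\z_j-\bs C\y\|.
\end{equation}
\end{lemma}

\subsection{Kernel Regularizers}\label{sec:kernels}
For a kernel $k$, write $d_k^2(\mu,\nu)=\iint k\,d(\mu-\nu)\,d(\mu-\nu)$. The energy distance $d_E$ corresponds to $k(\w,\w')=-\|\w-\w'\|$. Let $\nu_{\z}=\frac1K\sum_j\delta_{\z_j}$. The MMD loss of \cite{islip} equals $d_k^2(\nu_{\z},\delta_{\w})$ up to a term that does not involve $\z$.

\begin{lemma}\label{lem:energy}
Let $g:\R^p\to\R$ be convex and $L$-Lipschitz, and let $\mu,\nu$ be probability measures on the ball of radius $r$. For every $t\in(0,1]$,
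\[
\Big|\int g\,d(\mu-\nu)\Big|\le C_pLr\Big(t+\sqrt{\Theta_p(t)\,d_E^2(\mu,\nu)/r}\Big).
\]
Here $C_p$ depends only on $p$, $\Theta_1(t)=1$, $\Theta_2(t)=\log(e/t)$, and $\Theta_p(t)=t^{2-p}$ for $p\ge3$.
\end{lemma}

A kernel tailored to the recourse function does better. Suppose that Assumption~\ref{a:rhs} holds with $\mathcal I=\emptyset$; the first stage may still be mixed-integer. Choose a smooth, compactly supported $\chi$ that equals one on a ball about the origin containing $\Omega-\bs C\Y$, and put $G=\chi\tilde Q$. With $\widehat G(\bxi)=(2\pi)^{-p}\int G(\bet)e^{-i\bxi^\top\bet}d\bet$, define
\[
A=\int|\widehat G(\bxi)|\sqrt{1+\|\bxi\|}\,d\bxi,\qquad
k_Q(\w,\w')=\frac1A\int\cos\big(\bxi^\top(\w-\w')\big)\frac{|\widehat G(\bxi)|}{\sqrt{1+\|\bxi\|}}\,d\bxi.
\]

\begin{lemma}\label{lem:adapted}
We have $0<A<\infty$. The kernel $k_Q$ is positive semi-definite, bounded by one, and $1$-Lipschitz in each argument. For all probability measures $\mu,\nu$ on $\Omega$,
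\[
\max_{\y\in\Y}\Big|\int c(\y,\cdot)\,d(\mu-\nu)\Big|\le A\,d_{k_Q}(\mu,\nu).
\]
\end{lemma}

The constant $A$ does not depend on $K$, $n$ or the data distribution, although it may grow quickly with $p$.

\section{Performance Guarantees}\label{sec:guarantees}

\subsection{Statistical Learning Preliminaries}
We regard $\Omega^K$ as a subset of $\R^{pK}$ and set
\[
R_n(\F)=\E\sup_{\f\in\F}\frac1n\sum_{i=1}^n\langle\bs\sigma_i,\f(\x^{(i)})\rangle,
\]
where the $\bs\sigma_i$ are independent and uniform on $\{-1,1\}^{pK}$. As usual, suprema over $\F$ are assumed measurable. The next lemma is the standard Rademacher bound \cite[Theorem 3.3]{mohri} combined with Maurer's vector contraction inequality \cite{maurer}.

\begin{lemma}[\cite{mohri,maurer}]\label{lem:rad}
Let $\ell:\Omega^K\times\Omega\to\R$ take values in an interval of length $M$ and be $\Lambda$-Lipschitz in its first argument. With probability at least $1-\delta$, every $\f\in\F$ satisfies
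\[
\E[\ell(\f(\x),\w)]\le\frac1n\sum_{i=1}^n\ell(\f(\x^{(i)}),\w^{(i)})+2\sqrt2\,\Lambda R_n(\F)+M\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
\end{lemma}

\subsection{Finite-Sample Guarantees under Data Reuse}
A \emph{buffer} is a nonempty finite list $S'$ of pairs $(\z,\w)\in\Omega^{K+1}$, such as the training set of the Loss-Net. Let $\hat\PP_{S'}$ be its empirical law, and let $\hat\PP_{\f}$ be the empirical law of the pairs $(\f(\x^{(i)}),\w^{(i)})$. For Lipschitz functions $\ell$ and $\hat E$, put
\[
\mathcal B(\ell)=\frac1n\sum_{i=1}^n\hat E(\f(\x^{(i)}),\w^{(i)})+\frac1{|S'|}\sum_{(\z,\w)\in S'}(\ell-\hat E)(\z,\w)+\Lip(\ell-\hat E)\,W_1(\hat\PP_{S'},\hat\PP_{\f}).
\]
These are the empirical counterparts of the first three terms of \eqref{eq:old}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:cost} and~\ref{a:data} hold, and let $\delta\in(0,1)$. Each statement below holds with probability at least $1-\delta$ over $S$, simultaneously for all $\f\in\F$, all Lipschitz $\hat E$ and all buffers $S'$.
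\begin{enumerate}
\item[(a)] For all $\gamma\in\{1,2,4,\dots\}$ and all solvers with tolerance $\varepsilon$,
\[
\Cost(\f)\le\mathcal B(\ell_\gamma)+\frac{4\sqrt2\,\gamma L}{\sqrt K}R_n(\F)+U\sqrt{\frac{\log(2\gamma/\delta)}{2n}}+\gamma\varepsilon.
\]
\item[(b)] If $\lopt$ is $\Lopt$-Lipschitz, as it is in the setting of \eqref{eq:old}, then
\[
\E[\lopt(\f(\x),\w)]\le\mathcal B(\lopt)+2\sqrt2\,\Lopt R_n(\F)+U\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{os:main}. Since $\hat E$ and $S'$ are arbitrary, the theorem covers the static algorithm and every iterate of the dynamic one, at no charge for the number of iterations or for tuning $\lambda$. Part (b) is the guarantee asked for in \cite{islip}. Part (a) also applies to their cardinality-constrained portfolio problem, once the value-at-risk variable is confined to a compact interval.

The shift term is now observable. For the static algorithm, whose buffer is generated by the DCSG solution $\hat\f_{\rm MMD}$, the distance is at most $\frac1n\sum_i\|\f(\x^{(i)})-\hat\f_{\rm MMD}(\x^{(i)})\|$. Empirical and population distances are not ordered in general, but some change to \eqref{eq:old} is necessary: Section~\ref{os:examples} shows that, as stated, it can fail to hold uniformly in $\f$. That section also shows that $\Lopt/L$ can be arbitrarily large.

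\subsection{Finite-Sample Guarantees for the Excess Cost}
We next compare the output of \eqref{eq:pcsg} with the best policy. To each regularizer $\rho$ we attach an excess loss $\Exc(\f)$, which differs from $\E[\rho(\f(\x),\w)]$ by a constant:
\[
\begin{array}{lll}
\text{energy:}&\rho=d_E^2(\nu_{\z},\delta_{\w}),&\Exc(\f)=\E_{\x}\,d_E^2(\nu_{\f(\x)},\PP_{\w|\x}),\\[3pt]
\text{adapted:}&\rho=d_{k_Q}^2(\nu_{\z},\delta_{\w}),&\Exc(\f)=\E_{\x}\,d_{k_Q}^2(\nu_{\f(\x)},\PP_{\w|\x}),\\[3pt]
\text{recourse:}&\rho=\lrec/L,&\Exc(\f)=\big(\E[\lrec(\f(\x),\w)]-\Cost^*\big)/L.
\end{array}
\]

\begin{theorem}\label{thm:excess}
Let Assumptions~\ref{a:cost} and~\ref{a:data} hold, and fix one of these regularizers. Let $\hat E$ take values in an interval of length $U_\Psi$, let $\lambda>0$, and let $\hat\f$ solve \eqref{eq:pcsg} to within $\lambda\eta$. All of these may depend on $S$. Put
\[
\Delta=\inf_{\f\in\F}\Exc(\f)+\frac{8\sqrt2}{\sqrt K}R_n(\F)+8r\sqrt{\frac{\log(2/\delta)}{2n}}+\frac{U_\Psi}{\lambda}+\eta.
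\]
With probability at least $1-\delta$, the corresponding bound holds for all solvers with tolerance $\varepsilon$.
\begin{enumerate}
\item[(a)] \emph{Energy.} If every $c(\y,\cdot)$ is convex, then, for a constant $C_p$ depending only on $p$,
\[
\Cost(\hat\f)-\Cost^*\le C_pLr\,\phi_p(\Delta/r)+\varepsilon,\qquad
\phi_p(u)=\begin{cases}\sqrt u,&p=1,\\ \sqrt{u\log(e+1/u)},&p=2,\\ u^{1/p},&p\ge3.\end{cases}
\]
\item[(b)] \emph{Adapted.} Under Assumption~\ref{a:rhs} with $\mathcal I=\emptyset$,
\[
\Cost(\hat\f)-\Cost^*\le2A\sqrt\Delta+\varepsilon.
\]
\item[(c)] \emph{Recourse.} Under Assumption~\ref{a:rhs},
\[
\Cost(\hat\f)-\Cost^*\le L\Delta+\varepsilon.
\]
Moreover, $\Exc(\f)\le\frac2K\sum_j\E\|\f_j(\x)-\bs C\y^*(\x)\|$ for any optimal policy $\y^*$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{os:excess}. Part (a) covers the algorithms of \cite{islip}, with DCSG being the case $\hat E=0$. The theorem assumes nothing about the accuracy of the Loss-Net, so it limits the damage that an inaccurate one can cause. Theorem~\ref{thm:main} is the bound that benefits from an accurate one.

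The approximation term in (c) vanishes, already for $K=1$, when $\F$ contains $\bs C\y^*$. This may require scenarios outside the support of $\w$. Part (b) is useful when such scenarios are not allowed.

For continuous problems the recourse loss also makes training convex.

\begin{corollary}\label{cor:sgd}
Let Assumptions~\ref{a:cost}--\ref{a:rhs} hold with $\mathcal I=\emptyset$, $K=1$, and $h$ and $\Y$ convex. Let $\|\x\|\le B$ and $\F=\{\x\mapsto\bs W\x:\|\bs W\|_F\le b\}$. One pass of projected stochastic subgradient descent on $\lrec$, with averaging, returns $\bar\f$ such that
\[
\E_S\,\Cost(\bar\f)-\Cost^*\le L\inf_{\f\in\F}\Exc(\f)+\frac{2LbB}{\sqrt n}+\varepsilon.
\]
\end{corollary}

In the setting of \eqref{eq:old}, each step solves two linear programs. For this class, the complexity term obtained in \cite{islip} is of order $\Lopt bB\sqrt{p/n}$. Corollary~\ref{cor:sgd} replaces $\Lopt$ by $L$ and removes the factor $\sqrt p$.

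\subsection{Sharpness of the Guarantees}
The exponent $1/p$ is attained by the exact solution of DCSG.

\begin{theorem}\label{thm:lower}
For every $p\ge2$ there are $\tau\in(0,1)$ and $a_p>0$ with the following property. Consider the $p$-product newsvendor problem
\[
\Y=\Omega=[0,1]^p,\qquad c(\y,\w)=\sum_{l=1}^p\big[(y_l-\omega_l)_+-\tau y_l\big].
\]
Let $K=(p+2)J^{p-1}$ for an integer $J\ge p+1$. There is a law $\mu$ on $\Omega$ such that $d_E(\nu_{\z},\mu)$ has a unique minimizer $\z\in(\R^p)^K$ up to ordering. This minimizer lies in $\Omega^K$, and every exact solution $\hat\y$ of \eqref{eq:saa} satisfies
\[
\int c(\hat\y,\cdot)\,d\mu-\min_{\y\in\Y}\int c(\y,\cdot)\,d\mu\ \ge\ a_p\max\Big\{K^{-1/(p-1)},\ \big(d_E^2(\nu_{\z},\mu)\big)^{1/p}\Big\}.
\]
\end{theorem}

The proof is in Section~\ref{os:lower}. The instance belongs to the class of \eqref{eq:old}, with $\bs C=\bs I$ and $\bs D=[\bs I,-\bs I]$. To see that the exponent in Theorem~\ref{thm:excess}(a) is sharp, take a constant context, $\F=\{\z\}$ and $\hat E=0$, and let $n\to\infty$.

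The other two regularizers do much better on this instance. Since $k_Q\le1$, the empirical law of $K$ independent draws from $\mu$ has $\E\,d_{k_Q}^2\le1/K$. By Lemma~\ref{lem:adapted}, a minimizer of $d_{k_Q}$ over $\Omega^K$ therefore has excess cost at most $2A/\sqrt K$. By Lemma~\ref{lem:rec}, a minimizer of the expected recourse loss has excess cost zero.

No fixed kernel gives an exponent above $1/2$. Let $c(y,\omega)=|\omega-y|$ and $\Y=[-1,1]$, and let $K$ be odd. Take $\nu_{\z}$ and $\mu$ supported on $\{-1,1\}$, with means $1/K$ and $-1/K$. The excess cost is $2/K$, while $d_k^2(\nu_{\z},\mu)=O(K^{-2})$.

Finally, the complexity terms in Theorems~\ref{thm:main}(a) and~\ref{thm:excess}(c) have the optimal order.

\begin{proposition}\label{prop:minimax}
Let $K\ge1$, $\gamma\ge1$ and $n\ge N\ge1$. Let $c(y,\omega)=|\omega-y|$, $\Y=\{-1,1\}$ and $\Omega=[-1,1]$, so that $L=1$. There are a class $\F$ and a family of distributions such that $\min_{\f\in\F}\E[\ell_\gamma(\f(\x),\w)]=\Cost^*$ for each member. For every learning rule, some member makes its expected excess cost at least
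\[
\frac18\sqrt{\frac Nn}\ \ge\ \frac{\gamma L}{8\sqrt K}R_n(\F).
\]
For $\gamma=1$ the same holds with $\Y=[-1,1]$, and with $\lrec$ in place of $\ell_1$.
\end{proposition}

Indeed, Theorem~\ref{thm:main}(a) with $\hat E=\ell_\gamma$, together with Hoeffding's inequality, shows that empirical minimization of $\ell_\gamma$ attains this rate once $N\ge\log(2\gamma)$. The case $N=K=\gamma=1$ shows that Corollary~\ref{cor:sgd} is optimal up to a constant.

\section{Conclusion}\label{sec:conclusion}
The decisions produced by CSG can be certified from the training sample alone, however often that sample is reused. Their worst-case excess cost depends on the regularizer, with sharp exponents $1/p$, $1/2$ and $1$ for the three choices studied here.

Several questions remain. We do not know whether the logarithm for $p=2$ is needed, or how small the constant $A$ can be made. Outside Corollary~\ref{cor:sgd}, we account for the optimization error $\eta$ but give no algorithm that makes it small. We have not compared the regularizers numerically.

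\begin{thebibliography}{99}\small
\bibitem{islip} D.~Islip, R.~H.~Kwon, S.~Bae, W.~C.~Kim. Contextual scenario generation for two-stage stochastic programming. arXiv:2502.05349.
\bibitem{mak} S.~Mak, V.~R.~Joseph. Support points. \emph{Ann. Statist.} 46 (2018).
\bibitem{ziel} F.~Ziel. The energy distance for ensemble and scenario reduction. \emph{Phil. Trans. R. Soc. A} 379 (2021).
\bibitem{modeste} T.~Modeste, C.~Dombry. Characterization of translation invariant MMD on $\R^d$ and connections with Wasserstein distances. \emph{J. Mach. Learn. Res.} 25 (2024).
\bibitem{vayer} T.~Vayer, R.~Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. \emph{J. Mach. Learn. Res.} 24 (2023).
\bibitem{barron} A.~R.~Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39 (1993).
\bibitem{bct} L.~Brandolini, L.~Colzani, G.~Travaglini. Average decay of Fourier transforms and integer points in polyhedra. \emph{Ark. Mat.} 35 (1997).
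\bibitem{mcallester} D.~McAllester, J.~Keshet. Generalization bounds and consistency for latent structural probit and ramp loss. \emph{NeurIPS} (2011).
\bibitem{elmachtoub} A.~N.~Elmachtoub, P.~Grigas. Smart ``predict, then optimize''. \emph{Management Sci.} 68 (2022).
\bibitem{huang} M.~Huang, V.~Gupta. Decision-focused learning with directional gradients. \emph{NeurIPS} (2024). arXiv:2402.03256.
\bibitem{estes} A.~S.~Estes, J.-P.~P.~Richard. Smart predict-then-optimize for two-stage linear programs with side information. \emph{INFORMS J. Optim.} 5 (2023).
\bibitem{homem} T.~Homem-de-Mello, J.~Valencia, F.~Lagos, G.~Lagos. Forecasting outside the box: application-driven optimal pointwise forecasts for stochastic optimization. arXiv:2411.03520.
\bibitem{blair} C.~E.~Blair, R.~G.~Jeroslow. The value function of a mixed integer program: I. \emph{Discrete Math.} 19 (1977).
\bibitem{schutte} N.~Schutte, G.~Veviurko, K.~Postek, N.~Yorke-Smith. Sufficient decision proxies for decision-focused learning. arXiv:2505.03953.
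\bibitem{qi} M.~Qi, P.~Grigas, Z.-J.~M.~Shen. Integrated conditional estimation-optimization. arXiv:2110.12351.
\bibitem{you} Z.~R.~You, B.~Mo, Y.~Zhou, J.~Zhao, Z.-J.~M.~Shen. KKT Atlas: learning low-dimensional local scenario models for contextual stochastic optimization. arXiv:2611.32071.
\bibitem{xie} J.~Xie, H.~Wu, Q.~Chen, X.~Su, Y.~Chen. Decision-weighted flow matching for contextual stochastic optimization. arXiv:2606.16790.
\bibitem{mohri} M.~Mohri, A.~Rostamizadeh, A.~Talwalkar. \emph{Foundations of Machine Learning}, 2nd ed. MIT Press (2018).
\bibitem{maurer} A.~Maurer. A vector-contraction inequality for Rademacher complexities. \emph{Algorithmic Learning Theory} (2016).
\bibitem{szekely} G.~J.~Sz\'ekely, M.~L.~Rizzo. Energy statistics: a class of statistics based on distances. \emph{J. Statist. Plann. Inference} 143 (2013).
\bibitem{ssbd} S.~Shalev-Shwartz, S.~Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press (2014).
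\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S-\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}
\begin{center}{\Large\bfseries Supplement}\end{center}

Throughout, $a\lesssim b$ means that $a\le Cb$ for a constant $C$ depending only on $p$.

\section{Properties of the Task Losses}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
(i) The two lower bounds on $\ell_\gamma$ follow by inserting, in its definition, $\hat\y(\z)$ and a point with zero gap. The upper bound holds because the gap is nonnegative.

(ii) For each $\y$,
\[
|\bar c_{\z}(\y)-\bar c_{\z'}(\y)|\le\frac LK\sum_j\|\z_j-\z_j'\|\le\frac L{\sqrt K}\|\z-\z'\|.
\]
Taking minima gives the same bound for $v^*$. Each function in the maximum defining $\ell_\gamma$ thus satisfies the stated inequality, and so does the maximum.

(iii) Let $\y$ attain $\ell_\gamma$ and let $\y'$ attain $\lopt$, so that $\gap_{\z}(\y')=0$. Choose $l$ and $\sigma$ with $\|\y-\y'\|_\infty=\sigma(y_l-y_l')$. Then
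\[
\ell_\gamma-\lopt\le\big[\sigma L'y_l-\gamma\gap_{\z}(\y)\big]+\big[-\sigma L'y_l'-\gamma\gap_{\z}(\y')\big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Fix the integer variables at zero. The remaining linear program is feasible for every $\bet$, and its dual feasible set $\Pi$ contains $\bar{\bs\pi}$. Its value $\sup_{\bs\pi\in\Pi}\bs\pi^\top\bet$ is therefore finite for all $\bet$, so $\Pi$ is bounded. Together with weak duality for the full problem, this gives
\[
\bar{\bs\pi}^\top\bet\le\tilde Q(\bet)\le L\|\bet\|.
\]
The sum of feasible points for $\bet$ and $\bet'$ is feasible for $\bet+\bet'$, so $\tilde Q$ is subadditive. Hence $\tilde Q(\bet)-\tilde Q(\bet')\le\tilde Q(\bet-\bet')\le L\|\bet-\bet'\|$.

For every $\y\in\Y$, subadditivity gives
\[
c(\y,\w)-\gap_{\z}(\y)=v^*(\z)+\frac1K\sum_j\big[\tilde Q(\w-\bs C\y)-\tilde Q(\z_j-\bs C\y)\big]\le\lrec(\z,\w).
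\]
This is the first inequality in \eqref{eq:sandwich}. The second follows from
\[
v^*(\z)\le h(\y)+\frac LK\sum_j\|\z_j-\bs C\y\|,\qquad
\tilde Q(\w-\z_j)\le\tilde Q(\w-\bs C\y)+L\|\z_j-\bs C\y\|.\qedhere
\]
\end{proof}

\section{Kernel Distances and Expected Costs}

Let $\varphi_\mu(\bxi)=\int e^{i\bxi^\top\w}d\mu(\w)$. If $g$ is continuous and both $g$ and $\widehat g$ are integrable, Fourier inversion gives
\begin{equation}\label{eq:inversion}
\int g\,d(\mu-\nu)=\int\widehat g\,(\varphi_\mu-\varphi_\nu)\,d\bxi.
\end{equation}
For measures with finite first moments, $d_E^2(\mu,\nu)$ equals $\int|\varphi_\mu-\varphi_\nu|^2\|\bxi\|^{-p-1}d\bxi$ times a positive constant depending only on $p$ \cite{szekely}. For a Schwartz function $g$, the Cauchy--Schwarz inequality therefore yields
\begin{equation}\label{eq:dual}
\Big|\int g\,d(\mu-\nu)\Big|\lesssim[g]\,d_E(\mu,\nu),\qquad[g]^2:=\int\|\bxi\|^{p+1}|\widehat g(\bxi)|^2d\bxi.
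\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Since $d_E^2$ scales linearly under dilations, we may take $L=r=1$. Mollification preserves convexity and the Lipschitz bound and converges uniformly. We may thus assume that $g$ is smooth and that $g(\bs0)=0$. Write $\nabla^2$ for the Laplacian.

\smallskip\noindent\textbf{Localization:}
Fix a smooth $\chi\ge0$ that equals one on the unit ball and vanishes outside the ball of radius two. Let $H=\chi g$, so that $\|H\|_1\lesssim1$ and $\|\nabla H\|_\infty\lesssim1$. Convexity gives $\nabla^2g\ge0$, and hence
\[
\|\chi\nabla^2g\|_1=\int\chi\nabla^2g=-\int\nabla\chi\cdot\nabla g\lesssim1.
\]
As $\nabla^2H=\chi\nabla^2g+2\nabla\chi\cdot\nabla g+g\nabla^2\chi$, we get $\|\nabla^2H\|_1\lesssim1$.

\smallskip\noindent\textbf{Smoothing:}
Let $H_t$ be the convolution of $H$ with the density of $N(\bs0,t^2\bs I)$. Then $\|H-H_t\|_\infty\lesssim t$ and $\|\nabla^2H_t\|_1\lesssim1$. Placing one derivative on $H$ and one on the Gaussian gives $\|\nabla^2H_t\|_\infty\lesssim1/t$. Thus $\|\nabla^2H_t\|_2^2\lesssim1/t$, and by Plancherel's identity
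\[
\int\|\bxi\|^4|\widehat H(\bxi)|^2e^{-t^2\|\bxi\|^2}d\bxi\lesssim1/t\qquad\text{for all }t>0.
\]
The choice $t=2^{-j}$ shows that $\int_{\|\bxi\|\le2^j}\|\bxi\|^4|\widehat H|^2\lesssim2^j$.

\smallskip\noindent\textbf{Summation:}
Split $[H_t]^2$ into the unit ball, where $|\widehat H|\lesssim1$, and the shells $2^{j-1}<\|\bxi\|\le2^j$. This gives
\[
[H_t]^2\lesssim1+\sum_{j\ge1}2^{j(p-2)}e^{-t^24^{j-1}}\lesssim\Theta_p(t).
\]
Since $g=H$ on the supports of $\mu$ and $\nu$, inequality \eqref{eq:dual} applied to $H_t$ gives $|\int g\,d(\mu-\nu)|\lesssim t+\sqrt{\Theta_p(t)}\,d_E(\mu,\nu)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adapted}]
\textbf{Finiteness of $A$:}
Let $\mathcal V$ be the vector space of integrable functions $u$ with $\int|\widehat u|(1+\|\bxi\|)^{-1/2}d\bxi<\infty$. It has three properties.

First, it contains the indicator of any cube $[0,b]^p$. The transform of this indicator is at most a constant times $\prod_l(1+|\xi_l|)^{-1}$ in modulus, and $(1+\|\bxi\|)^{-1/2}\le\prod_l(1+|\xi_l|)^{-1/(2p)}$.

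Second, $\mathcal V$ is invariant under invertible linear changes of variables, since these alter the weight by a bounded factor.

Third, $\mathcal V$ is closed under multiplication by smooth, compactly supported functions $\psi$. Indeed, $\widehat{\psi u}=\widehat\psi*\widehat u$, the function $\widehat\psi$ decays rapidly, and
\[
(1+\|\bxi\|)^{-1/2}\le(1+\|\bxi-\bxi'\|)^{1/2}(1+\|\bxi'\|)^{-1/2}.
\]

Because $\mathcal I=\emptyset$, the function $\tilde Q$ is a maximum of finitely many linear functions. Intersect its cones of linearity with the coordinate orthants and triangulate the resulting pointed cones. Up to a null set, this partitions $\R^p$ into finitely many cones $T=\bs M\R^p_+$, with $\bs M$ invertible, on each of which $\tilde Q$ is linear.

The function $G$ is Lipschitz, so its weak derivatives agree with its pointwise derivatives almost everywhere. Hence $G$ and each $\partial_lG$ are finite sums of functions $\psi\mathbf 1_T$, with $\psi$ smooth and compactly supported. For large $b$ we have $\psi\mathbf 1_T=\psi\mathbf 1_{\bs M[0,b]^p}\in\mathcal V$. Since
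\[
(1+\|\bxi\|)|\widehat G|\le|\widehat G|+\sum_l|\widehat{\partial_lG}|,
\]
we conclude that $A<\infty$. Also $A>0$, because $\tilde Q$ is positively homogeneous and, as $L>0$, not identically zero.

\smallskip\noindent\textbf{Properties of $k_Q$:}
The weight $w=A^{-1}|\widehat G|(1+\|\bxi\|)^{-1/2}$ is nonnegative, with $\int w\le1$ and $\int\|\bxi\|w\le1$. So $k_Q$ is positive semi-definite, bounded by one and $1$-Lipschitz in each argument. Moreover $d_{k_Q}^2(\mu,\nu)=\int|\varphi_\mu-\varphi_\nu|^2w$.

For $\y\in\Y$ and $\w\in\Omega$ we have $c(\y,\w)=h(\y)+G(\w-\bs C\y)$. Translation does not change $|\widehat G|$, so \eqref{eq:inversion} and the Cauchy--Schwarz inequality give
\[
\Big|\int c(\y,\cdot)\,d(\mu-\nu)\Big|\le\int|\widehat G|\,|\varphi_\mu-\varphi_\nu|\le\sqrt A\,\sqrt{A\,d_{k_Q}^2(\mu,\nu)}.\qedhere
\]
\end{proof}

\section{Generalization Bounds}

\subsection{Proof of Theorem~\ref{thm:main}}\label{os:main}
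The idea is to apply concentration only to losses that do not depend on the data. The Loss-Net enters afterwards, through a deterministic inequality.

By Lemma~\ref{lem:margin}, $\ell_\gamma$ takes values in an interval of length $U$ and is $(2\gamma L/\sqrt K)$-Lipschitz in $\z$. Apply Lemma~\ref{lem:rad} to $\ell_\gamma$ with failure probability $\delta/(2\gamma)$. These probabilities sum to $\delta$ over $\gamma\in\{1,2,4,\dots\}$. By Lemma~\ref{lem:margin}(i), with probability at least $1-\delta$, all $\f$, $\gamma$ and solvers satisfy
\[
\Cost(\f)\le\int\ell_\gamma\,d\hat\PP_{\f}+\frac{4\sqrt2\,\gamma L}{\sqrt K}R_n(\F)+U\sqrt{\frac{\log(2\gamma/\delta)}{2n}}+\gamma\varepsilon.
\]
This event does not involve $\hat E$ or $S'$. For any Lipschitz $\ell$ and $\hat E$ and any buffer,
\[
\int\ell\,d\hat\PP_{\f}=\int\hat E\,d\hat\PP_{\f}+\int(\ell-\hat E)\,d\hat\PP_{S'}+\int(\ell-\hat E)\,d(\hat\PP_{\f}-\hat\PP_{S'})\le\mathcal B(\ell).
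\]
This proves (a). For (b), apply Lemma~\ref{lem:rad} to $\lopt$, whose range also has length at most $U$, and use the same inequality. \qed

\subsection{Proofs of Theorem~\ref{thm:excess} and Corollary~\ref{cor:sgd}}\label{os:excess}
\noindent\textbf{Range and Lipschitz constant of $\rho$:}
Both kernels are translation invariant, $1$-Lipschitz in each argument, and largest on the diagonal. Hence
\[
0\le d_k^2(\nu_{\z},\delta_{\w})\le\frac2K\sum_j\big[k(\w,\w)-k(\z_j,\w)\big]\le4r.
\]
Replacing $\z$ by $\z'$ changes this loss by at most $\frac4K\sum_j\|\z_j-\z_j'\|\le4\|\z-\z'\|/\sqrt K$. Expanding $d_k^2$ shows that $\E[\rho(\f(\x),\w)]-\Exc(\f)$ does not depend on $\f$.

For the recourse loss, put $c_{\min}(\w)=\min_{\y}c(\y,\w)$. We have $\lrec\ge\ell_1\ge c_{\min}$. We also have $v^*(\z)\le c_{\min}(\w)+2Lr$ and $\tilde Q(\w-\z_j)\le2Lr$. So $(\lrec-c_{\min})/L$ lies in $[0,4r]$, and it is $(2/\sqrt K)$-Lipschitz in $\z$. Subtracting $c_{\min}/L$ from $\rho$ changes the objective of \eqref{eq:pcsg} by a constant.

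In all three cases we may therefore assume that $\rho$ takes values in $[0,4r]$ and is $(4/\sqrt K)$-Lipschitz in $\z$.

\smallskip\noindent\textbf{The excess loss is at most $\Delta$:}
Let $P(\f)$ and $P_n(\f)$ be the population and sample means of $\rho(\f(\x),\w)$. Put $\alpha=4r\sqrt{\log(2/\delta)/(2n)}$. By Lemma~\ref{lem:rad}, with probability at least $1-\delta/2$,
\[
P(\f)\le P_n(\f)+\frac{8\sqrt2}{\sqrt K}R_n(\F)+\alpha\qquad\text{for all }\f\in\F.
\]
For each fixed $\f$, Hoeffding's inequality gives $\inf_\F P_n\le P(\f)+\alpha$ with probability at least $1-\delta/2$. These events are nested along a sequence with $P(\f)\downarrow\inf_\F P$. So $\inf_\F P_n\le\inf_\F P+\alpha$ with the same probability. Finally, for any $\hat E$ and $\lambda$, the definition of $\hat\f$ implies
\[
P_n(\hat\f)\le\inf_\F P_n+U_\Psi/\lambda+\eta.
\]
Combining the three inequalities gives $\Exc(\hat\f)\le\Delta$ with probability at least $1-\delta$.

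\smallskip\noindent\textbf{Parts (a) and (b):}
Fix a context, and let $\mu=\PP_{\w|\x}$ and $\nu=\nu_{\hat\f(\x)}$. The solver's decision $\hat\y$ is $\varepsilon$-optimal for $\nu$, so
\begin{equation}\label{eq:regret}
\int c(\hat\y,\cdot)\,d\mu-\min_{\y}\int c(\y,\cdot)\,d\mu\le2\max_{\y}\Big|\int c(\y,\cdot)\,d(\mu-\nu)\Big|+\varepsilon.
\end{equation}
For (b), apply Lemma~\ref{lem:adapted}, average over $\x$, and use $\E_{\x}d_{k_Q}\le\Exc(\hat\f)^{1/2}\le\Delta^{1/2}$.

For (a), put $u=\Delta/r$. The same steps with Lemma~\ref{lem:energy} give, for every $t\in(0,1]$,
\[
\Cost(\hat\f)-\Cost^*-\varepsilon\lesssim Lr\big(t+\sqrt{\Theta_p(t)\,u}\big).
\]
If $u\le1$, take $t=u^{1/p}$. If $u>1$, then $\phi_p(u)\ge1$, and the right side of \eqref{eq:regret} is at most $4Lr+\varepsilon$.

\smallskip\noindent\textbf{Part (c):}
Lemma~\ref{lem:margin}(i) and the first inequality in \eqref{eq:sandwich} show that
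\begin{equation}\label{eq:linear}
\Cost(\f)-\Cost^*\le L\,\Exc(\f)+\varepsilon\qquad\text{for every }\f.
\end{equation}
This gives the first claim. For the second, put $\y=\y^*(\x)$ in \eqref{eq:sandwich} and take expectations. A measurable $\y^*$ exists because $\Y$ is compact and $c$ is continuous. \qed

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
Here $\tilde Q$ is convex. So is $v^*$, as a partial minimum of a jointly convex function. Thus $\bs W\mapsto\lrec(\bs W\x,\w)$ is convex and $2LB$-Lipschitz for the Frobenius norm. For convex $\Lambda$-Lipschitz losses on a ball of radius $b$, consider $n$ steps of projected stochastic subgradient descent from the origin with step size $b/(\Lambda\sqrt n)$. The average iterate has expected excess loss at most $\Lambda b/\sqrt n$ \cite[Chapter 14]{ssbd}. Take $\Lambda=2LB$ and apply \eqref{eq:linear}.
\end{proof}

\section{Lower Bounds}

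\subsection{Proof of Theorem~\ref{thm:lower}}\label{os:lower}
We perturb the weights of a uniform measure on a thin grid. The perturbation is large enough to change the optimal decision, but too weak to move any scenario off the grid.

\smallskip\noindent\textbf{Construction:}
Put $N=p+1$, $s=1/J$ and $\Gamma=\{0,s,\dots,(J-1)s\}^{p-1}$. The $K$ points $(js,\bs g)$, with $0\le j\le N$ and $\bs g\in\Gamma$, lie in $\Omega$ and are at least $s$ apart. Call them $\bs z_1,\dots,\bs z_K$, and let $\nu$ be uniform on them. For a constant $\theta\in(0,2^{-N}]$ chosen below, define
\[
\mu\big(\{(js,\bs g)\}\big)=\frac1K\Big(1+\theta(-1)^j\binom Nj\Big).
\]
These weights are nonnegative and sum to one. Let $u(\bs z)=-\int\|\bs z-\w\|\,d(\mu-\nu)(\w)$. For every finitely supported probability measure $\nu'$, bilinearity gives
\begin{equation}\label{eq:expand}
d_E^2(\nu',\mu)-d_E^2(\nu,\mu)=d_E^2(\nu',\nu)-2\int u\,d(\nu'-\nu).
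\end{equation}

\smallskip\noindent\textbf{Bounds on $u$:}
With $\bs e_1$ the first unit vector, we have
\[
u(\bs z)=-\frac{\theta s}K\sum_{\bs g\in\Gamma}\psi\Big(\frac{\bs z-(0,\bs g)}s\Big),\qquad
\psi(\bs v)=\sum_{j=0}^N(-1)^j\binom Nj\|\bs v-j\bs e_1\|.
\]
The function $\psi$ is Lipschitz, and it is an $N$th finite difference of the norm. For $\|\bs v\|\ge2N$ it is, up to sign, an average of $\partial_1^N\|\cdot\|$ over points of norm at least $\|\bs v\|/2$. That derivative is smooth away from the origin and homogeneous of degree $1-N=-p$. Therefore
\[
|\psi(\bs v)|+\|\nabla\psi(\bs v)\|\lesssim(1+\|\bs v\|)^{-p}
\]
almost everywhere. The right side has uniformly bounded sums over translates of the lattice $\{0\}\times\mathbb Z^{p-1}$. Hence there is a constant $C_1$, depending only on $p$, such that
\begin{equation}\label{eq:potential}
\|u\|_\infty\le C_1\theta s/K,\qquad\Lip(u)\le C_1\theta/K.
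\end{equation}
In particular,
\begin{equation}\label{eq:small}
d_E^2(\nu,\mu)=\int u\,d(\mu-\nu)\le2C_1\theta s/K\lesssim s^p.
\end{equation}

\smallskip\noindent\textbf{Separation from other scenario sets:}
Let $\nu'=\nu_{\z'}$ for any $\z'\in(\R^p)^K$. Put
\[
r_i=\min\Big\{\frac s2,\ \min_j\|\bs z_i-\z_j'\|\Big\},\qquad\Sigma=\sum_{i=1}^Kr_i.
\]
If $\Sigma=0$, then $\z'$ contains all $K$ grid points, so $\nu'=\nu$. We claim that
\begin{equation}\label{eq:separation}
d_E^2(\nu',\nu)\ge c_1\Sigma/K^2
\end{equation}
for a constant $c_1>0$ depending only on $p$.

Let $p'$ be the odd number in $\{p,p+1\}$. View the measures in $\R^{p'}$, which does not change $d_E$. Fix a smooth function $b$ supported in the open unit ball of $\R^{p'}$ with $b(\bs0)=1$, and let
\[
g(\bs z)=\sum_{i:\,r_i>0}r_i\,b\Big(\frac{\bs z-\bs z_i}{r_i}\Big).
\]
The summands have disjoint supports. We have $g(\bs z_i)=r_i$ for all $i$, and $g(\z_j')=0$ for all $j$. So $\int g\,d(\nu-\nu')=\Sigma/K$.

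Since $(p'+1)/2$ is an integer, Plancherel's identity expresses $[g]^2$, taken in dimension $p'$, as a constant times the sum of the squared $L^2$ norms of all iterated partial derivatives of that order. These squared norms add over disjoint supports. By scaling, the $i$th summand contributes a constant times $r_i^{2-(p'+1)+p'}=r_i$. Thus $[g]^2\lesssim\Sigma$. Now \eqref{eq:dual} gives $\Sigma/K\lesssim\sqrt\Sigma\,d_E(\nu',\nu)$, which proves \eqref{eq:separation}.

\smallskip\noindent\textbf{Optimality of the grid:}
Match each $\bs z_i$ with $r_i<s/2$ to a nearest scenario of $\z'$. These scenarios are distinct, because the open balls of radius $s/2$ about the $\bs z_i$ are disjoint. Match the remaining points and scenarios arbitrarily.

By \eqref{eq:potential}, the values of $u$ differ by at most $C_1\theta r_i/K$ on a pair of the first kind. On a pair of the second kind they differ by at most $2C_1\theta s/K=4C_1\theta r_i/K$. Therefore
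\[
\Big|\int u\,d(\nu'-\nu)\Big|\le4C_1\theta\,\Sigma/K^2.
\]
Choose $\theta=\min\{2^{-N},c_1/(16C_1)\}$, which depends only on $p$. By \eqref{eq:expand} and \eqref{eq:separation},
\[
d_E^2(\nu',\mu)-d_E^2(\nu,\mu)\ge c_1\Sigma/(2K^2).
\]
So $\nu$ is the unique minimizer among measures of the form $\nu_{\z'}$.

\smallskip\noindent\textbf{The resulting decision:}
Set $\tau=(1+\theta/2)/(p+2)$. The objective is separable. Under a law $P$, its right derivative in $y_1$ is $P(\omega_1\le y_1)-\tau$.

Under $\nu$, this derivative equals $1/(p+2)-\tau<0$ on $[0,s)$, and it is at least $2/(p+2)-\tau>0$ from $s$ onwards. Every exact solution therefore has $\hat y_1=s$. Under $\mu$, the derivative on $[0,s)$ is
\[
\frac{1+\theta}{p+2}-\tau=\frac\theta{2(p+2)}.
\]
Replacing $\hat y_1$ by zero thus lowers the true expected cost by $\theta s/(2(p+2))$. The theorem follows from $s\ge K^{-1/(p-1)}$ and \eqref{eq:small}. \qed

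\subsection{Proof of Proposition~\ref{prop:minimax}}
We use Assouad's method. Let $x$ be uniform on $\{1,\dots,N\}$ and put $\beta=\frac14\sqrt{N/n}$. For $\bs t\in\{-1,1\}^N$, let $\omega\in\{-1,1\}$ have conditional mean $\beta t_x$. Let $\F$ consist of the maps $\f_{\bs t}(x)=(t_x/\gamma,\dots,t_x/\gamma)$. By Jensen's inequality,
\[
R_n(\F)=\frac1{n\gamma}\sum_{x=1}^N\E\Big|\sum_{i:\,x^{(i)}=x}\ \sum_{j=1}^K\sigma_{ij}\Big|\le\frac N{n\gamma}\sqrt{\frac{Kn}N}=\frac{\sqrt K}\gamma\sqrt{\frac Nn}.
\]
At $\f_{\bs t}(x)$, the decision $t_x$ has gap zero and the decision $-t_x$ has gap $2/\gamma$. Since $0\le c\le2$, we get $\ell_\gamma(\f_{\bs t}(x),\omega)=c(t_x,\omega)$, whose mean is $\Cost^*$. For $\gamma=1$ and either choice of $\Y$, both $\ell_1$ and $\lrec$ equal $|\omega-t_x|$ at this map.

For $\omega=\pm1$ and $|y|\le1$ we have $c(y,\omega)=1-y\omega$. A policy $\pi$ therefore has excess cost $\frac\beta N\sum_x(1-t_x\pi(x))$. Suppose that $\bs t$ and $\bs t'$ differ only at $x$. The Kullback--Leibler divergence between the two laws of $S$ is
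\[
\frac nN\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{4n\beta^2}N=\frac14.
\]
By Pinsker's inequality their total variation distance is at most $1/2$. The two expectations of the learned value $\pi(x)\in[-1,1]$ thus differ by at most one. So the average of $\E[1-t_x\pi(x)]$ over the pair is at least $1/2$. Averaging over $\bs t$ and $x$ shows that some $\bs t$ gives expected excess cost at least $\beta/2$. \qed

\section{Two Examples Concerning the Earlier Bound}\label{os:examples}

\noindent\textbf{The ratio $\Lopt/L$ is unbounded:}
Let $K=1$, $\Y=[0,1]$, $\Omega=[0,1]^2$ and $\kappa\in(0,1)$. Take
\[
c(y,\w)=|\omega_1-\kappa y|+(\omega_2-y)_+.
\]
This instance is linear and has $L=\sqrt2$. The scenarios $(0,0)$ and $(\kappa,0)$ have the unique solutions $y=0$ and $y=1$. At $\w=(0,1)$ these decisions cost $1$ and $\kappa$. Hence $\Lopt\ge(1-\kappa)/\kappa$.

\smallskip\noindent\textbf{The population shift term does not give uniformity in $\f$:}
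Let $K=1$, $\Y=\Omega=[0,1]$ and $c(y,\omega)=|\omega-y|$. Let $x$ be uniform on $[0,1]$ and $\omega=0$. Let $\F$ consist of the indicators of finite sets, so that $R_n(\F)=1/2$. Take $\PP_{\rm ref}=\delta_{(0,0)}$, and let $\mathcal G_\Psi$ contain only $\hat E(\zeta,\omega)=-a\zeta$.

For every $\f\in\F$, the left side of \eqref{eq:old} is zero. So are the training error, the Wasserstein term and the complexities of $\mathcal G_\Psi$. For the indicator of the observed contexts, the right side is $-a+\sqrt2\,\Lopt+o(1)$ as $m,n\to\infty$. This is eventually negative if $a>\sqrt2\,\Lopt$.

The cause is that one concentration step in the proof of \eqref{eq:old} is carried out for a fixed $\f$. The empirical distance in Theorem~\ref{thm:main} detects such a map, and the proof in Section~\ref{os:main} does not need that step.

\end{document}
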